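# Layered Predict and Demote: The Exact Heavy-Traffic Value of Sparse Size Advice under Regular Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Lykouris, Shen and Wierman showed that, for lognormal-or-lighter job sizes in the M/GI/1 queue, one-bit size predictions for a vanishing fraction of jobs come within a constant factor of SRPT in heavy traffic. We determine the best factor and the number of queries it requires. For any query budget, inference cost and fixed multiplicative error bound, we give a formula for the best worst-case ratio of SRPT's mean response time to that of a policy, up to an additive $o(1)$. The formula holds with finite-variance renewal arrivals and any fixed number of servers, under a tail regularity condition that covers all of their lognormal-or-lighter distributions and many heavier ones. A policy that asks at most one bit per job attains it. No adaptive policy does better, even with full predictions. For exponential sizes and exact, free predictions, querying a fraction $(1-\rho)^{1-\gamma}$ of jobs, with $0<\gamma\le1$, gives an optimal mean response time asymptotic to $1/\gamma$ times that of SRPT. Without the regularity condition, we show that one-bit queries for a vanishing fraction of jobs still attain the SRPT order whenever the size tail has upper Matuszewska index below $-2$.

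## 1 Introduction

Shortest Remaining Processing Time (SRPT) minimizes mean response time on a single server [Sch68], but it needs the size of every job. In practice sizes must be predicted. Predictions contain errors, and computing them can take capacity away from the jobs themselves.

Liu, Lykouris, Shen and Wierman [LLSW26] showed that little prediction is needed. Their policy, Sparse Predict and Demote (SPD), asks a few jobs whether they are large and moves the large ones to a background queue. Their main result, Theorem 5.7, concerns the M/GI/1 queue with lognormal-or-lighter sizes. If predictions have a fixed multiplicative error bound and cost a positive power of $1-\rho$, then SPD queries a vanishing fraction of jobs and stays within a constant factor of SRPT as $\rho\uparrow1$.

That theorem is a sufficient condition. It does not identify the best constant, and it does not say whether another policy could use far fewer queries. This paper addresses the following question.

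> *Given how many jobs may be queried, what a query costs and how wrong it may be, how close to SRPT can any scheduler come?*

### 1.1 Our results

Normalize the mean size to one and let $\overline F$ be the size tail. Write $\Delta=1-\rho$, and let $g$ be the size above which jobs carry a fraction $\Delta$ of the work. Suppose that at most a fraction $p$ of jobs may be queried, that a query takes $\delta$ units of work, and that predictions are within a factor $1\pm\varepsilon$ of the truth. Both $p$ and $\delta$ may depend on $\rho$ in any way. Define

$$\kappa=\frac{1+\varepsilon}{1-\varepsilon},\qquad B=\min\Big\{p,\frac{\Delta}{\delta}\Big\},\qquad K=\frac{gB}{\Delta},$$

$$\theta=\max\Big(\{0\}\cup\Big\{\frac{s/\kappa-\tau}{g}\;:\;0\le\tau\le s\le g,\ \ \overline F(\tau)\le K\,\overline F(s)\Big\}\Big),\tag{1}$$

where $\Delta/0=\infty$. Note that $0\le\theta\le1/\kappa$.

Our main result (Theorem 5.1) is that **the best ratio $\mathbb E[T^{\rm SRPT}]/\mathbb E[T^\pi]$ that a policy can guarantee against all such predictions is $\theta+o(1)$.** It holds in the GI/GI/$k$ queue for the *regular* size distributions of Section 2.1. These include every distribution covered by Theorem 5.7 of [LLSW26]. The upper bound on response time uses one-bit queries with a single threshold (Section 3). The lower bound applies to all policies (Section 4).

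The formula has the following consequences for regular distributions (Section 5).

- **Constant one.** With exact, free predictions, one bit for a vanishing fraction of jobs gives $\mathbb E[T^\pi]\sim\mathbb E[T^{\rm SRPT}]$.
- **Weibull tails.** For shape $\nu\ge1$ and $B=\Delta^{1-\gamma}$ with $0<\gamma\le1$, the optimal factor over SRPT is $\kappa\gamma^{-1/\nu}$. For every shape, the power-law cost assumed in [LLSW26] is necessary for order-optimality.
- **Lognormal tails.** With exact, free predictions, a query fraction $o(1-\rho)$ suffices for order-optimality. The constructions of [LLSW26] query at least a fraction $1-\rho$. At budget $B=1-\rho$ and log-variance $\sigma^2$, order-optimality can be guaranteed exactly when $\varepsilon<\tanh(\sigma^2/2)$.

Our last result (Theorem 6.1) drops regularity and gives up the exact constant. It extends the conclusion of Theorem 5.7 of [LLSW26] to the GI/GI/$k$ queue and to every tail with upper Matuszewska index below $-2$. This includes their whole *intermediate regime*, between Pareto and lognormal. There they used full-size predictions and asked whether coarser advice could suffice.

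### 1.2 Our techniques

Take exponential sizes and exact, free predictions, so that $g\sim\log(1/\Delta)$. The workload has order $1/\Delta$, and it is renewed on the time scale $1/\Delta^2$. A scheduler keeps the queue short by storing this work in jobs with a large remaining size $b$. To do so, it must find such work at a rate of order $\Delta$. Finding one such job takes $e^{b}$ queries on average. A budget of $\Delta^{1-\gamma}$ therefore allows $b\approx\gamma g$, whereas SRPT has $b\approx g$.

For the lower bound, we make this argument rigorous by looking only at jobs that arrived during the last $M/\Delta^2$ time units, for a large constant $M$. Under any policy, these jobs hold almost the full heavy-traffic workload. Too few of them can have been identified as large, so there must be many of them.

For the upper bound, we spend queries only on filling the lowest-priority queue. The rest of the workload is spread over further queues that are filled using age alone. Those queues cost no advice, and together they hold a negligible number of jobs.

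### 1.3 Related work

*Size-aware scheduling.* The closest work is [LLSW26]. We take from it the prediction model, the delayed and sampled query, the error-adjusted threshold, and the use of $\overline F(\tau)/\overline F(s)$ as the number of queries per large job. Section 6 also uses its pigeonhole choice of trigger. Its impossibility results concern two queues with ranks fixed at arrival, or particular tunings of SPD. Ours concerns all policies.

The heavy-traffic order of SRPT is due to [LWZ11], and its diffusion limits for rapidly varying tails are in [Puh15, JP23]. We do not claim the SRPT asymptotics as new, although we rederive what we need. Two-class policies that see advice for every job are studied in [Mit21, CD21].

Our age-based queues are a randomized form of multilevel feedback [CMD62], tuned with the rank function of M-SERPT [SHS20]. Comparing $k$ servers with one fast server through relevant work follows [GSH18, SGH20, HS23]. Counting jobs through work is in the spirit of [SGH20].

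*Algorithms with advice.* When every job in an M/GI/1 queue has a free estimate, [SGM22] achieves $\kappa$ times the SRPT mean response time plus a term of order $\log(1/\Delta)$. The full-budget, single-server Poisson case of our upper bound is therefore known. Lower bounds linear in the distortion are known for adversarial arrivals [ALT22]. Selective use of costly predictions is analyzed for specific policies in [SM24]. Scheduling with testing [DEMM20, Roz26] treats a related cost for finite sets of jobs.

## 2 Model and Preliminaries

There are $k$ servers of speed $1/k$, with $k$ fixed, and service is preempt-resume. Sizes are i.i.d. copies of $S$, with $\mathbb E[S]=1$ and finite variance. As in [LLSW26], $S$ has unbounded support and a continuous, positive hazard rate $h$ on $(0,\infty)$. Write $H=-\log\overline F$.

Arrivals are independent of sizes. They are obtained by slowing a fixed rate-one stationary renewal process, with interarrival variance $c_a^2<\infty$, to rate $\rho$. The system starts empty. Asymptotic notation refers to $\rho\uparrow1$ unless another limit is named.

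The cutoff $g$ solves $\mathbb E[S;S>g]=\Delta$. Hence $g\to\infty$, $g\overline F(g)\le\Delta$, and $g\Delta\le\mathbb E[S^2;S>g]\to0$. Set

$$v=c_a^2+\operatorname{Var}S,\qquad T^\circ=\frac{v}{2\Delta g}.$$

**Predictions.** Fix $\varepsilon\in[0,1)$. A *rule* $\Phi$ gives each job a prediction $\widehat S=\Phi(S,U)\in[(1-\varepsilon)S,(1+\varepsilon)S]$, where $U$ is fresh uniform randomness. The rule may depend on $\rho$. We work with $V=\widehat S/(1-\varepsilon)$, which satisfies

$$S\le V\le\kappa S.$$

A query of an unfinished job is answered after $\delta$ units of inference work. This work does not count toward the job's *age*, which is the ordinary service it has received. A *full* query returns $V$. A *one-bit* query returns whether $V$ exceeds a chosen threshold.

**Policies.** A policy knows the model parameters and observes arrivals, completions and answers. It may randomize and idle. Let $N(t)$ be the number of jobs present, and let $q(t)$ be the number of queries answered by time $t$. For any nonnegative process $W$, write $\overline W=\limsup_{t\to\infty}t^{-1}\int_0^t\mathbb E[W(u)]\,du$.

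We define $\mathbb E[T^\pi]=\overline N/\rho$. By Little's law, this is the usual mean response time when the system has an ergodic steady state. A policy *meets the budget* $p\in(0,1]$ if $\limsup_{t\to\infty}\mathbb E[q(t)]/(\rho t)\le p$.

The benchmark is SRPT on one unit-speed server with free, exact sizes. That server can imitate any schedule in our model, so $\mathbb E[T^{\rm SRPT}]\le\mathbb E[T^\pi]$ [Sch68]. A policy is *order-optimal* if $\mathbb E[T^\pi]=O(\mathbb E[T^{\rm SRPT}])$.

### 2.1 Classes of Service Distributions

The tail is *rapidly varying* if $\overline F(cx)/\overline F(x)\to0$ as $x\to\infty$, for every $c>1$. Our lower bound needs only this property. The proofs for this subsection are in Appendix A.

**Lemma 2.1 (Tail estimates).** *Let $m(x)=\mathbb E[S-x\mid S>x]$. If the tail is rapidly varying, then $m(x)=o(x)$ as $x\to\infty$. Moreover, for all fixed $c>1$ and $n\ge1$,*

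$$\mathbb E[S;S>cg]=o(\Delta),\qquad \Delta=o\big(g\overline F(g/c)\big),\qquad g\overline F(g)\sim\Delta,\qquad g^n\Delta\to0.$$

Our upper bound also uses a measure of how poorly age identifies large jobs:

$$m^*(x)=\max_{0\le y\le x}m(y),\qquad A(x)=\max_{0\le y\le x}\frac{y}{m^*(y)}.$$

We call the distribution **regular** if, for every $c>1$,

$$A(x)\,\frac{\overline F(cx)}{\overline F(x)}\longrightarrow0\quad\text{as }x\to\infty.\tag{2}$$

Since $A$ is positive and nondecreasing on $(0,\infty)$, a regular tail is rapidly varying.

**Lemma 2.2 (Regular distributions).** *Every distribution in our model satisfies $A(x)\le-\log\mathbb E[(S-x)^+]$. It is regular if either of the following holds as $x\to\infty$:*

1. *$xh(x)/\log x\to\infty$;*
2. *$xh(x)=\Theta(\alpha(x))$ for some nondecreasing $\alpha$ with $\alpha(x)\to\infty$.*

The lognormal-or-lighter distributions of [LLSW26] have $xh(x)/\log x\to L\in(0,\infty]$, by their Assumption 1 and Appendix A.2. All of them are therefore regular. So are the intermediate tails with $H(x)=(\log x)^r$ for large $x$, where $1<r<2$.

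### 2.2 A Workload Bound

The following lemma is the only queueing estimate needed for our policies. Appendix B derives it from Kingman's bound.

**Lemma 2.3 (Workload).** *Let $\rho\ge1/2$. Suppose jobs bring i.i.d. amounts $X$ of designated work, independent of arrivals, with $d=1-\rho\mathbb E[X]>0$. Suppose that whenever $n$ jobs have designated work left, $\min\{n,k\}$ of them are receiving it. Let $W(t)$ be the total designated work left.*

1. *$\overline W\le C/d$, where $C$ depends only on $k$, $c_a$ and an upper bound on $\mathbb E[X^2]$.*
2. *If $X=S+\delta Q$ with $Q\in\{0,1\}$, $\delta\,\mathbb E[Q]=o(\Delta)$ and $\delta=O(1/\Delta)$, then $\overline W\le(1+o(1))\,v/(2\Delta)$.*

## 3 Layered Predict and Demote: What a Query Budget Achieves

A *layered policy* has queues $0,1,\dots,J+1$. Higher indices have preemptive priority, and each queue is served in order of entry. The servers work on the first $k$ jobs in this order. Every job starts in queue $J+1$, the *foreground*.

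Each job independently draws ticket $j\in\{0,\dots,J\}$ with probability $w_j$, and otherwise draws no ticket. We require $\sum_jw_j\le1/2$. Ticket $j$ takes effect if the job reaches age $\tau_j$ unfinished. There are two kinds of layers.

- In a **query layer** with threshold $s_j>\kappa\tau_j$, the job is queried while still in the foreground. It moves to queue $j$ if $V>s_j$.
- In an **age layer** at scale $x_j$, the trigger $\tau_j$ maximizes $m$ on $[0,x_j]$. The job moves to queue $j$ without a query.

Steps that need no work happen immediately. A job moves at most once and uses at most one bit of advice. With $k=1$, $J=0$ and a query layer, this is SPD.

### 3.1 Response Time of a Layered Policy

Let $Y_j$ be the work that a job receives in queue $j$, including inference. Set $u_j=\mathbb E[Y_j]$ and $\mu_j=\mathbb E[Y_j\mid Y_j>0]$. Let $Q$ indicate that the job is queried, so that $\mathbb E[Q]$ is the sum of $w_j\overline F(\tau_j)$ over query layers.

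In a query layer, $S>s_j$ forces a move, and a move implies $S>s_j/\kappa$. Under every rule, therefore,

$$\mu_j\ge s_j/\kappa-\tau_j,\qquad u_j\ge w_j\overline F(s_j)\,(s_j/\kappa-\tau_j).\tag{3}$$

In an age layer,

$$\mu_j=m^*(x_j)\ge x_j/A(x_j),\qquad u_j=w_j\mathbb E[(S-\tau_j)^+]\ge w_jx_j\overline F(2x_j).\tag{4}$$

**Lemma 3.1 (Response time from layers).** *Suppose $\delta\,\mathbb E[Q]=o(\Delta)$ and $\delta=O(1/\Delta)$. Then, uniformly over rules,*

$$\overline N\le\frac{(1+o(1))\,v}{2\Delta\mu_0}+O\Big(J+1+\sum_{j=1}^J\frac1{\mu_ju_{j-1}}+\frac1{u_J}\Big).$$

*Proof.* Let $W_j(t)$ be the remaining work to be done in queues $j,\dots,J+1$. Each job brings $X_j=\sum_{i\ge j}Y_i$ of it, and this work has priority over all other work. Lemma 2.3 therefore applies.

We have $X_j\le X_0=S+\delta Q$. Since $\delta^2\mathbb E[Q]\to0$, the second moments are uniformly bounded. For $j\ge1$ and high loads,

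$$1-\rho\mathbb E[X_j]=\Delta-\rho\delta\,\mathbb E[Q]+\rho\sum_{i<j}u_i\ge\rho u_{j-1}.$$

Thus $\overline W_0\le(1+o(1))v/(2\Delta)$ and $\overline W_j=O(1/u_{j-1})$.

Let $N_j(t)$ count the jobs in queue $j$. At most $k$ of them have been served in that queue, because a job only moves forward within it.

Now fix a job and condition on $Y_j>0$. If $j\le J$, its foreground work is then a constant. If $j=J+1$, it simply waits in the foreground. In either case, the schedule up to its first service in queue $j$ is determined by the arrival times and the other jobs. So a job that is waiting unserved in queue $j$ at time $t$ has expected work $\mu_j$ there. Summing over jobs gives

$$\mathbb E[N_j(t)]\le k+\mathbb E[W_j(t)]/\mu_j.$$

Finally, $\mu_{J+1}\ge1/2$, since at least half of all jobs draw no ticket. Sum over $j$. ∎

### 3.2 One Threshold Suffices for Regular Tails

**Theorem 3.2 (Achievability).** *Suppose the distribution is regular. For any $p=p_\rho$ and $\delta=\delta_\rho$, there are layered policies with at most one query layer that meet the budget and satisfy, uniformly over rules,*

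$$T^\circ/\mathbb E[T^\pi]\ge\theta-o(1).$$

*Proof.* Fix $\eta\in(0,1)$. It suffices to achieve $\theta-\eta$ at all high loads, since $\eta$ can then be sent to zero slowly with $\rho$. At loads where $\theta\le\eta$, any policy without queries will do. Consider the remaining loads. Constants below may depend on $\eta$.

Let $(\tau,s)$ attain the maximum in (1). Then $K\ge1$, so $\delta\le g=o(1/\Delta)$. Define $c>1$ by $1-c^{-2}=\eta/2$, and put

$$x=s/c^2,\qquad b=x/\kappa-\tau,\qquad R=\overline F(x)/\overline F(cx).$$

Then $b\ge(\theta-\eta/2)g$ and $\eta g/2\le b\le x\le g/c^2$. Regularity gives $R/A(x)\to\infty$, and hence $R\to\infty$.

*The query layer.* Layer $0$ has trigger $\tau$, threshold $x$ and ticket probability

$$w_0=\frac{\Delta}{g\overline F(cx)}.$$

Since $cx\le g/c$, Lemma 2.1 gives $w_0\to0$. The constraint in (1) gives

$$\mathbb E[Q]=w_0\overline F(\tau)\le w_0K\overline F(c^2x)=B\,\frac{\overline F(c^2x)}{\overline F(cx)}=o(B).$$

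The policy therefore meets the budget at high loads, and $\delta\,\mathbb E[Q]=o(\Delta)$. By (3), $\mu_0\ge b$ and $u_0\ge\eta R\Delta/2$.

*The age layers.* Let $J=\lfloor\log_2x\rfloor$. For $1\le j\le J$, use scale $x_j=2^{-j}x$ and ticket probability $w_j=2^{-j-2}$.

Rapid variation gives $\overline F(y/2)\ge16\overline F(y)$ for all $y$ beyond a fixed point. Only boundedly many $x_j$ lie below that point. Hence $\overline F(2x_j)=\Omega(16^j\overline F(x))$, uniformly in $j$. By Lemma 2.1, at high loads

$$x\overline F(x)=Rx\overline F(cx)\ge R\,(\eta/2)\,g\overline F(g/c)\ge R\Delta.$$

So (4) gives $u_j=\Omega(4^jR\Delta)$ and $\mu_j\ge2^{-j}x/A(x)$.

*Combining the bounds.* Lemma 3.1 yields

$$\overline N\le\frac{(1+o(1))\,v}{2\Delta b}+O\Big(\log g+\frac{A(x)}{Rx\Delta}+\frac1{Rx^2\Delta}\Big).$$

The last term is $o(1/(g\Delta))$, because $x=\Theta(g)$, $A(x)/R\to0$ and $g^2\Delta\to0$. Thus $T^\circ/\mathbb E[T^\pi]\ge b/g-o(1)\ge\theta-\eta$ at high loads. ∎

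If $xh(x)/\log x\to\infty$, then $R/x\to\infty$ and so $1/u_0=o(1/(g\Delta))$. The age layers can then be omitted, and two-queue SPD attains the bound with this new tuning.

## 4 The Limits of Sparse Advice

In this section the policy is arbitrary. It may use full queries, know the rule, and divide the total capacity among jobs in any way. Repeating a query reveals nothing new.

We first state three lemmas, which are proved in Appendix C. The first says that recent arrivals hold almost the full heavy-traffic workload.

**Lemma 4.1 (Recent work).** *Fix $M>0$. Let $W^{\rm rec}(t)$ be the ordinary work remaining at time $t$ from jobs that arrived in $(t-M/\Delta^2,t]$. Uniformly over policies and over $t\ge M/\Delta^2$,*

$$\Delta\,\mathbb E[W^{\rm rec}(t)]\ge\phi(M)-o(1),$$

*where $\phi(M)>0$ and $\phi(M)\uparrow v/2$ as $M\to\infty$.*

The second says that inference cost acts as a query budget.

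**Lemma 4.2 (Effective budget).** *If a policy meets the budget and $\overline N<\infty$, then $\limsup_{t\to\infty}\mathbb E[q(t)]/t\le2B$.*

The third provides a rule under which a prediction $V$ certifies little more than $S\ge V/\kappa$.

**Lemma 4.3 (An unhelpful rule).** *Suppose the tail is rapidly varying, and fix $\eta>0$. There are a rule and a constant $C$, both independent of $\rho$, such that for all $x,a\ge0$,*

$$\mathbb P(V>x)\le C\,\overline F\big(x/(1+\eta)\big),\tag{5}$$

$$\mathbb E[S\mid V,\,S>a]\le(1+\eta)\max\{a,\,V/\kappa,\,C\}.\tag{6}$$

### 4.1 How Many Large Jobs Can a Policy Find?

We need two facts about what an adaptive policy knows.

- **(F1)** Given the observations up to a fixed time, an unfinished job of age $a$ has expected remaining size $m(a)$ if no query of it has been answered. Otherwise, its expected remaining size is $\mathbb E[S-a\mid V,S>a]$.
- **(F2)** Given that a job's first query is answered by time $t$ and at age $\tau$, its pair $(S,V)$ has the original law conditioned on $S>\tau$.

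To verify these, fix job $i$. Let $\mathcal O$ collect the arrival times, the data of all other jobs and the policy's coins. Then $\mathcal O$ is independent of $(S_i,V_i)$. Run a copy of the system in which job $i$ has prediction $V_i$ but never finishes, extending the policy arbitrarily to impossible histories.

The history of the copy is a function of $(\mathcal O,V_i)$. Until the first answer for job $i$, it is a function of $\mathcal O$ alone. A history of the copy in which job $i$ has age $a$ is also the real history, with job $i$ unfinished, exactly when $S_i>a$. Both facts follow.

Fix $\eta\in(0,1/4]$, use the rule of Lemma 4.3, and set $b=(\theta+4\eta)g\le2g$. *Flag* a job permanently when either of the following happens:

- its age exceeds $2g$;
- its first query is answered at some age $\tau$, and $V>\kappa(\tau+b)$.

Let $Z(t)$ be the total size of all jobs flagged by time $t$.

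**Lemma 4.4 (Flagged work is scarce).** *Suppose the tail is rapidly varying. At high loads, each unflagged job has conditional expected remaining size at most $(\theta+8\eta)g$. Moreover,*

$$\limsup_{t\to\infty}\mathbb E[Z(t)]/t=o(\Delta),$$

*uniformly over policies that meet the budget and have $\overline N<\infty$.*

*Proof.* An unflagged job has age $a\le2g$. If it has no answer yet, (F1) and Lemma 2.1 bound its expected remaining size by $m^*(2g)=o(g)$. If it was answered at age $\tau\le a$, then $V/\kappa\le a+b$. Also $b\ge C$ at high loads. So (6) gives the bound

$$(1+\eta)(a+b)-a\le b+4\eta g=(\theta+8\eta)g.$$

For the second claim, put $y=(1+\eta)^2g<2g$. Jobs with $V>y$ include all jobs flagged for their age. By (5) and Lemma 2.1, they contribute work at rate at most

$$\mathbb E[V;V>y]\le C(1+\eta)\,\mathbb E[S;S>(1+\eta)g]=o(\Delta).$$

Every other flagged job has size at most $2g$. It was first answered at an age $\tau$ with $\kappa(\tau+b)<V\le y$. For such an age, let $s=\kappa(\tau+b)/(1+\eta)^2$. Then $\eta g\le s<g$, and

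$$s/\kappa-\tau=b-\big((1+\eta)^2-1\big)s/\kappa\ge b-3\eta g>\theta g.$$

By the definition of $\theta$, the pair $(\tau,s)$ must violate the constraint in (1). That is, $\overline F(\tau)>K\overline F(s)$. By (F2) and (5), a first query at this age flags the job with probability at most

$$\frac{C\,\overline F((1+\eta)s)}{\overline F(\tau)}\le\frac CK\,\sup_{z\ge\eta g}\frac{\overline F((1+\eta)z)}{\overline F(z)}=\frac{o(1)}K.$$

By Lemma 4.2, these jobs contribute work at rate at most $2g\cdot2B\cdot o(1)/K=o(\Delta)$. ∎

### 4.2 A Lower Bound for Every Policy

**Theorem 4.5 (Converse).** *Suppose the tail is rapidly varying. For any $p=p_\rho$ and $\delta=\delta_\rho$, there are rules $\Phi_\rho$ such that, uniformly over all policies that meet the budget,*

$$T^\circ/\mathbb E[T^\pi]\le\theta+o(1).$$

*Proof.* Fix $\eta$ and the rule as above, and fix $M>0$. We may assume $\overline N<\infty$. Split $W^{\rm rec}(u)$ into the work of unflagged and flagged jobs.

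By Lemma 4.4, the unflagged part has mean at most $(\theta+8\eta)g\,\mathbb E[N(u)]$. Each job is recent for $M/\Delta^2$ time units. So the integral of the flagged part over $[0,t]$ is at most $MZ(t)/\Delta^2$. Averaging over time and applying Lemmas 4.1 and 4.4 gives

$$\frac{\phi(M)-o(1)}{\Delta}\le(\theta+8\eta)\,g\,\overline N+\frac M{\Delta^2}\,o(\Delta).$$

Since $\overline N\le\mathbb E[T^\pi]$, it follows that

$$\frac{T^\circ}{\mathbb E[T^\pi]}\le(\theta+8\eta)\,\frac{v/2}{\phi(M)-o(1)}.$$

For large fixed $M$, the right side is at most $\theta+9\eta$ at all high loads. Now send $\eta$ to zero slowly with $\rho$. ∎

## 5 The Exact Tradeoff

**Theorem 5.1 (Optimal use of sparse, costly and inexact advice).** *Suppose the distribution is regular, and fix $k\ge1$ and $\varepsilon\in[0,1)$. For any budgets $p_\rho\in(0,1]$ and costs $\delta_\rho\ge0$,*

$$\sup_\pi\ \inf_\Phi\ \frac{\mathbb E[T^{\rm SRPT}]}{\mathbb E[T^\pi]}=\theta+o(1),$$

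*where $\pi$ ranges over policies that meet the budget under every rule. A layered policy with one-bit queries at a single threshold attains this value. The value is unchanged if policies may use full queries and know the rule. In particular, order-optimality uniformly over rules is possible if and only if $\liminf_{\rho\uparrow1}\theta>0$.*

*Proof.* By Theorems 3.2 and 4.5, it suffices to show $\mathbb E[T^{\rm SRPT}]\sim T^\circ$. Take $k=1$, $\varepsilon=0$, $p=1$ and $\delta=0$, so that $K=g/\Delta$. For each $c>1$, Lemma 2.1 shows that $(0,g/c)$ satisfies the constraint in (1) at high loads. Thus $\theta\to1$.

SRPT is an allowed policy in this setting, so Theorem 4.5 gives $\mathbb E[T^{\rm SRPT}]\ge(1-o(1))T^\circ$. Theorem 3.2 and the optimality of SRPT give the reverse bound. ∎

With free predictions, the pair $(0,g/c)$ is eventually allowed for every fixed $p>0$ as well. Hence $\theta\to1/\kappa$ whenever $p_\rho\to0$ slowly enough. For exact predictions, one bit for a vanishing fraction of jobs therefore matches SRPT with constant one.

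We now evaluate $\theta$ for specific tails. The calculations are in Appendix D.

### 5.1 How Many Queries Do Weibull Tails Need?

The function $H$ is *regularly varying with index $\nu$* if $H(cx)/H(x)\to c^\nu$ for all $c>0$. It is *slowly varying* if this holds with $\nu=0$, and *rapidly increasing* if the ratio tends to infinity for all $c>1$.

**Corollary 5.2 (Power-law budgets).** *Suppose the distribution is regular and $B=\Delta^{1-\gamma+o(1)}$ with $\gamma\in[0,1]$.*

1. *If $H$ is regularly varying with index $\nu\ge1$, then $\theta\to\gamma^{1/\nu}/\kappa$.*
2. *If $H$ is regularly varying with index $\nu\in(0,1)$, let $\omega=\kappa^{\nu/(1-\nu)}$. Then*

$$\theta\to\begin{cases}\gamma^{1/\nu}(\omega-1)^{1-1/\nu},&\gamma<1-1/\omega,\\[2pt] 1/\kappa-(1-\gamma)^{1/\nu},&\gamma\ge1-1/\omega.\end{cases}$$

3. *If $H$ is slowly varying or rapidly increasing, and $\gamma>0$, then $\theta\to1/\kappa$.*

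The setting of Theorem 5.7 of [LLSW26] has $p=1$ and $\rho\delta=\Delta^\gamma$. For these tails, the corollary gives the best possible constant in that theorem.

In parts 1 and 2, the limit is positive exactly when $\gamma>0$. Since $\theta$ is nondecreasing in $B$, order-optimality is possible if and only if, for some fixed $\gamma>0$, both $p\ge\Delta^{1-\gamma}$ and $\delta\le\Delta^\gamma$ hold at all high loads.

### 5.2 How Much Error Can Lognormal Tails Tolerate?

For heavier tails, the transition occurs at much smaller budgets.

**Corollary 5.3 (Small budgets).** *Suppose the distribution is regular, $xh(x)$ is slowly varying, and $\log K/(g\,h(g))\to\chi\in[0,\infty]$. Then*

$$\theta\to\big(1/\kappa-e^{-\chi}\big)^+.$$

A lognormal distribution with log-variance $\sigma^2$ has $xh(x)\sim\sigma^{-2}\log x$. For $B=\Theta(\Delta g^{\beta-1})$ with $\beta>0$, we get $\chi=\beta\sigma^2$. Order-optimality can then be guaranteed exactly when $\kappa<e^{\beta\sigma^2}$, that is, when

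$$\varepsilon<\tanh(\beta\sigma^2/2).$$

Any $\beta<1$ gives a query fraction $o(1-\rho)$. For the intermediate tails $H(x)=(\log x)^r$ with $1<r<2$, the same budgets give $\chi=\infty$ and $\theta\to1/\kappa$.

## 6 Extension Beyond Regular Tails

We now assume only that $\overline F$ has upper Matuszewska index below $-2$. This means that, for some $\xi>0$ and $C<\infty$,

$$\overline F(y)\le C\,(y/x)^{-2-2\xi}\,\overline F(x)\qquad\text{for all }y\ge x\ge1.\tag{7}$$

This is the second of the three conditions in Assumption 1 of [LLSW26]. The other two are not needed. The policy now has several query layers, but each job still uses at most one bit.

**Theorem 6.1 (Order-optimality without regularity).** *Assume (7), and fix $k\ge1$, $\varepsilon\in[0,1)$ and $\gamma\in(0,1)$. If $\delta=O(g\Delta^\gamma)$, there are layered policies that query a fraction $o(\Delta^{1-\gamma}/g)$ of jobs and are order-optimal uniformly over rules.*

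*Proof.* Let $\ell=\log(1/\Delta)$, $J=\lfloor\log_2g\rfloor$ and $x_j=2^{-j}g$. Integrating (7) gives $\mathbb E[S;S>y]=\Theta(y\overline F(y))$ for $y\ge1$. Hence $\overline F(g)=\Theta(\Delta/g)$ and $\Delta=O(g^{-1-2\xi})$. For some $c_0>0$, (7) also gives

$$\overline F(x_j)\ge c_0\,2^{(2+2\xi)j}\,\Delta/g,\qquad0\le j\le J.\tag{8}$$

At high loads $H(g)\le2\ell$, because $g\Delta\to0$. Since $\mathbb E[(S-g/2)^+]\ge\Delta/2$, Lemma 2.2 gives $A(g/2)\le2\ell$ at high loads.

*Query layers.* These are the layers with $2^{\xi j}\le\ell$, which include $j=0$. Fix an integer $n>2/\gamma$. The points $x_j(2\kappa)^{-i}$, for $0\le i\le n$, delimit $n$ intervals. The increments of $H$ over these intervals sum to at most $2\ell$. As in Lemma 5.6 of [LLSW26], one interval $[\tau_j,s_j]$ therefore has

$$s_j=2\kappa\tau_j\le x_j,\qquad\tau_j\ge(2\kappa)^{-n}x_j,\qquad\overline F(\tau_j)\le\Delta^{-2/n}\,\overline F(s_j).$$

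Use this trigger and threshold, with

$$w_j=\frac{c_1\,2^{(2+\xi)j}\Delta}{g\overline F(s_j)}\le\frac{c_1}{c_0}\,2^{-\xi j}.$$

Summing over query layers gives

$$\mathbb E[Q]=O\big(\ell^{(2+\xi)/\xi}\,\Delta^{1-2/n}/g\big)=o(\Delta^{1-\gamma}/g).$$

Thus $\delta\,\mathbb E[Q]=o(\Delta)$. Also $\delta=O(g)=O(1/\Delta)$.

*Age layers.* Each remaining layer has scale $x_j$ and $w_j=c_12^{-\xi j}$. Choose the constant $c_1>0$ small enough that $\sum_jw_j\le1/2$.

*Upper bound.* By (3), (4) and (8), every layer has $u_j=\Omega(2^{(1+\xi)j}\Delta)$. Query layers have $\mu_j=\Omega(x_j)$, and age layers have $\mu_j\ge x_j/(2\ell)$. Therefore

$$\sum_{j=1}^J\frac1{\mu_ju_{j-1}}=O\Big(\frac1{g\Delta}\Big)\Big(\sum_{j\ge1}2^{-\xi j}+\ell\sum_{j:\,2^{\xi j}>\ell}2^{-\xi j}\Big)=O\Big(\frac1{g\Delta}\Big).$$

Moreover, $\mu_0=\Omega(g)$, $1/u_J=O(1/(g^{1+\xi}\Delta))$ and $J=O(g^{2\xi})=O(1/(g\Delta))$. Lemma 3.1 gives $\mathbb E[T^\pi]=O(1/(g\Delta))$.

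*Lower bound for SRPT.* Apply Lemma 4.1 with $M=1$, and split recent jobs at size $Dg$ for a constant $D\ge1$. Under any policy,

$$Dg\,\overline N\ge\frac{\phi(1)-o(1)}\Delta-\frac{\mathbb E[S;S>Dg]}{\Delta^2}.$$

By (7), $\mathbb E[S;S>Dg]=O(D^{-1-2\xi}\Delta)$, with a constant independent of $D$. A large fixed $D$ gives $\mathbb E[T^{\rm SRPT}]=\Omega(1/(g\Delta))$. ∎

## 7 Concluding Remarks

For regular tails, the single optimization (1) determines how close a scheduler with limited advice can come to SRPT. Among all adaptive policies with full predictions, none improves on one bit at one threshold.

Several questions remain. First, when $\theta\to0$, we prove that the ratio to SRPT diverges, but we do not find its rate. Second, under (7) alone we obtain the right order but not the best constant. Third, our policies know the size distribution and the error bound, and in general they use $O(\log g)$ queues. Finally, all of our guarantees are asymptotic, and we have not evaluated the policies at moderate loads.

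## References

- [ALT22] Y. Azar, S. Leonardi, N. Touitou. Distortion-oblivious algorithms for minimizing flow time. SODA 2022.
- [BGT87] N. Bingham, C. Goldie, J. Teugels. *Regular Variation*. Cambridge University Press, 1987.
- [Bru71] S. Brumelle. On the relation between customer and time averages in queues. *J. Appl. Probab.* 8, 1971.
- [CD21] Y. Chen, J. Dong. Scheduling with service-time information: The power of two priority classes. arXiv:2105.10499.
- [CMD62] F. Corbató, M. Merwin-Daggett, R. Daley. An experimental time-sharing system. Spring Joint Computer Conference, 1962.
- [DEMM20] C. Dürr, T. Erlebach, N. Megow, J. Meißner. An adversarial model for scheduling with testing. *Algorithmica* 82, 2020.
- [GSH18] I. Grosof, Z. Scully, M. Harchol-Balter. SRPT for multiserver systems. *Performance Evaluation* 127–128, 2018.
- [HS23] Y. Hong, Z. Scully. Performance of the Gittins policy in the G/G/1 and G/G/k, with and without setup times. arXiv:2304.13231.
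- [JP23] C. Ji, A. Puha. Heavy traffic scaling limits for shortest remaining processing time queues with light tailed processing time distributions. arXiv:2311.02680.
- [Kin62] J. Kingman. Some inequalities for the queue GI/G/1. *Biometrika* 49, 1962.
- [LLSW26] C. Liu, T. Lykouris, J. Shen, A. Wierman. Sparse Predict and Demote: Optimal scheduling with minimal size advice. arXiv:2611.10293.
- [LWZ11] M. Lin, A. Wierman, B. Zwart. Heavy-traffic analysis of mean response time under shortest remaining processing time. *Performance Evaluation* 68, 2011.
- [Mit21] M. Mitzenmacher. Queues with small advice. ACDA 2021.
- [Puh15] A. Puha. Diffusion limits for shortest remaining processing time queues under nonstandard spatial scaling. *Ann. Appl. Probab.* 25, 2015.
- [Roz26] V. Rozhoň. Test or run? Scheduling jobs of unknown length. arXiv:2608.30911.
- [Sch68] L. Schrage. A proof of the optimality of the shortest remaining processing time discipline. *Operations Research* 16, 1968.
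- [SGH20] Z. Scully, I. Grosof, M. Harchol-Balter. The Gittins policy is nearly optimal in the M/G/k under extremely general conditions. *POMACS* 4, 2020.
- [SGM22] Z. Scully, I. Grosof, M. Mitzenmacher. Uniform bounds for scheduling with job size estimates. ITCS 2022.
- [SHS20] Z. Scully, M. Harchol-Balter, A. Scheller-Wolf. Simple near-optimal scheduling for the M/G/1. *POMACS* 4, 2020.
- [SM24] R. Shahout, M. Mitzenmacher. SkipPredict: When to invest in predictions for scheduling. NeurIPS 2024.
- [Whi02] W. Whitt. *Stochastic-Process Limits*. Springer, 2002.

## A Distributional Estimates (Section 2.1)

*Proof of Lemma 2.1.* Fix $c>1$ and let $r(x)=\sup_{y\ge x}\overline F(cy)/\overline F(y)$, which tends to zero. Splitting the tail at the points $c^ix$ gives, for any $n\ge1$,

$$\mathbb E[S^n;S>cx]\le x^n\overline F(x)\sum_{i\ge1}c^{n(i+1)}r(x)^i=o\big(x^n\overline F(x)\big).$$

In particular, all moments are finite. Taking $n=1$ with $x=g$, and then with $x=g/c$, gives the first two displayed estimates.

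Next, $m(x)\le(c-1)x+\mathbb E[S;S>cx]/\overline F(x)$ for every $c>1$, so $m(x)=o(x)$. Hence $\Delta=\overline F(g)(g+m(g))\sim g\overline F(g)$. Finally, $g^n\Delta\le\mathbb E[S^{n+1};S>g]\to0$. ∎

*Proof of Lemma 2.2.* The derivative of $-\log\mathbb E[(S-y)^+]$ is $1/m(y)$, and its value at zero is zero. Therefore

$$\frac y{m^*(y)}\le\int_0^y\frac{dt}{m(t)}=-\log\mathbb E[(S-y)^+].$$

The right side increases in $y$, which proves the first claim.

In case 1, $\overline F(cx)/\overline F(x)\le x^{-2}$ for large $x$. Also $A(x)\le x$, because $m(0)=1$. This gives (2).

In case 2, $h\le C\alpha(y)/y$ on $[y/2,y]$ for large $y$. Thus

$$m^*(y)\ge m(y/2)\ge\int_0^{y/2}e^{-C\alpha(y)t/y}\,dt=\Omega\big(y/\alpha(y)\big),$$

and so $A(x)=O(\alpha(x))$. On the other hand, $H(cx)-H(x)=\Omega(\alpha(x))$. Since $\alpha(x)\to\infty$, (2) follows. ∎

## B The Workload Bound (Lemma 2.3)

For $z>0$, let $\psi(r)=r+(k-1)(r-z)^+$. Let $\Psi(t)$ be the sum of $\psi$ over the jobs' remaining designated work. Then $W\le\Psi$. The process $\Psi$ jumps by $X'=\psi(X)$ at an arrival and otherwise does not increase.

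Whenever $\Psi>(k-1)z$, it decreases at rate at least one. This is clear if at least $k$ jobs have designated work. Otherwise, some job has more than $z$ left. That job is served at rate $1/k$, at a point where $\psi$ has slope $k$.

It follows that $\Psi-(k-1)z$ is at most the workload of a unit-speed single-server queue with sizes $X'$ that starts empty. The mean of that workload is at most its stationary mean.

Suppose $d'=1-\rho\mathbb E[X']>0$. Kingman's inequality [Kin62] bounds the stationary mean FCFS delay in that queue by $(c_a^2/\rho+\rho\operatorname{Var}X')/(2d')$. By Brumelle's formula [Bru71], the stationary mean workload equals $\rho\mathbb E[X']$ times this mean delay, plus $\rho\mathbb E[X'^2]/2$. Hence

$$\overline W\le(k-1)z+\frac{\mathbb E[X'^2]}2+\frac{c_a^2/\rho+\rho\operatorname{Var}X'}{2d'}.\tag{9}$$

For part 1, let $C_0>0$ bound $\mathbb E[X^2]$ and take $z=2kC_0/d$. Then $\mathbb E[(X-z)^+]\le C_0/z$, so $d'\ge d/2$. Also $X'\le kX$ and $d\le1$. So (9) is $O(1/d)$.

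For part 2, take $z=\eta/\Delta$ with $\eta>0$ fixed. We have

$$0\le X'-S\le k\delta Q+(k-1)(S-z)^+.$$

The mean of the right side is $o(\Delta)$, because $\mathbb E[(S-z)^+]\le\mathbb E[S^2;S>z]/z$. Its second moment tends to zero, because $\delta^2\mathbb E[Q]\to0$. Thus $d'\sim\Delta$ and $X'\to S$ in $L^2$. Now (9) gives $\limsup\Delta\overline W\le(k-1)\eta+v/2$. Let $\eta\downarrow0$. ∎

## C Proofs for the Lower Bound (Section 4)

### C.1 Recent Work (Lemma 4.1)

Let $\mathcal A(u)$ be the work that arrives in $(t-u,t]$. At most $u$ of it has been served by time $t$. Hence

$$W^{\rm rec}(t)\ge\sup_{0\le u\le M/\Delta^2}\big(\mathcal A(u)-u\big).$$

A stationary renewal process has the same law when reversed in time. So $\mathcal A$ is a renewal-reward process with rate $\rho$, and its law does not depend on $t$ or on the policy. The functional central limit theorem for such processes [Whi02, Section 7.4] gives

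$$\Delta\big(\mathcal A(u/\Delta^2)-u/\Delta^2\big)\Rightarrow\sqrt v\,\mathcal B(u)-u$$

as processes on $[0,M]$, where $\mathcal B$ is standard Brownian motion. The continuous mapping theorem and Fatou's lemma prove the bound with

$$\phi(M)=\mathbb E\Big[\max_{0\le u\le M}\big(\sqrt v\,\mathcal B(u)-u\big)\Big]>0.$$

The maximum over all $u\ge0$ is exponential with mean $v/2$, so $\phi(M)\uparrow v/2$. ∎

### C.2 Effective Budget (Lemma 4.2)

The bound $p$ holds by assumption, so we need only prove the bound $2\Delta/\delta$ for $\delta>0$. For every large $t$, there is a time $u\in[t,2t]$ with $\mathbb E[N(u)]\le2\overline N+1$.

For any $y>0$, the expected ordinary work left at time $u$ is at most $y\,\mathbb E[N(u)]+u\,\mathbb E[S;S>y]$. The expected work that has arrived is $\rho u$. Ordinary service and inference together total at most $u$. Therefore

$$\delta\,\mathbb E[q(t)]\le\delta\,\mathbb E[q(u)]\le2t\Delta+2t\,\mathbb E[S;S>y]+y(2\overline N+1).$$

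Divide by $t$, let $t\to\infty$, and then let $y\to\infty$. ∎

### C.3 An Unhelpful Rule (Lemma 4.3)

If $\varepsilon=0$, then $V=S$ satisfies both claims. Otherwise, choose an integer $n\ge2$ so large that $c=\kappa^{1/n}$ satisfies $c<2$ and $c^2/(2-c)\le1+\eta$.

Let $I_i=(c^i,c^{i+1}]$ and $P_i=\mathbb P(S\in I_i)$. Rapid variation gives $P_{i+1}/P_i\to0$. Choose $i_0$ such that $P_{i+1}\le P_i/4$ for all $i\ge i_0$.

*The rule.* If $S\le c^{i_0}$, set $V=S$. If $S\in I_i$ with $i\ge i_0$, set $V=c^{i+D+1}$, where

$$\mathbb P(D=d\mid S)=2^dP_{i+d}/P_i\le2^{-d},\qquad1\le d<n,$$

and $D=0$ with the remaining probability. Then $S\le V\le c^{i+n}\le\kappa S$, so the rule is valid.

For $z\ge i_0$, the joint probabilities are

$$\mathbb P(S\in I_i,\ V=c^{z+1})\ \begin{cases}=2^{z-i}P_z,&\max\{i_0,z-n+1\}\le i<z,\\ \le P_z,&i=z,\\ =0,&\text{otherwise.}\end{cases}\tag{10}$$

*Proof of (5).* Summing (10) over $i$ gives $\mathbb P(V=c^{z+1})\le2^nP_z$. For $x\ge c^{i_0}$, summing over all $z$ with $c^{z+1}>x$ gives $\mathbb P(V>x)\le2^n\overline F(x/c)$. For smaller $x$, the events $V>x$ and $S>x$ coincide. Since $c\le1+\eta$, (5) follows for any $C\ge2^n$.

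*Proof of (6).* Let $y=\max\{a,V/\kappa,c^{i_0}\}$. If $V\le c^{i_0}$, then $S=V\le y$. Otherwise $V=c^{z+1}$ for some $z\ge i_0$. Let $i$ be the least integer with $c^i\ge y$. Then $c^i<cy$ and $i\ge\max\{i_0,z-n+1\}$.

By (10), each interval after $I_i$ has at most half the conditional probability of the one before it. Given $V$ and $S>c^i$, we therefore have $S>c^{i+l}$ with probability at most $2^{-l}$. It follows that

$$\mathbb E[S\mid V,\,S>c^i]\le\sum_{l\ge0}2^{-l-1}c^{i+l+1}=\frac{c^{i+1}}{2-c}\le(1+\eta)y.$$

On the rest of the event $\{S>a\}$, we have $S\le c^i\le(1+\eta)y$. This proves (6) with $C=\max\{2^n,c^{i_0}\}$. ∎

## D Distribution-Specific Calculations (Section 5)

Write $\tau=ag$ and $s=yg$. Then (1) maximizes $y/\kappa-a$ over $0\le a\le y\le1$, subject to $H(yg)-H(ag)\le\log K$.

*Proof of Corollary 5.2.* Lemma 2.1 gives $\log g=o(\log(1/\Delta))$ and $H(g)\sim\log(1/\Delta)$. Hence $\log K=(\gamma+o(1))H(g)$.

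Under regular variation with index $\nu>0$, monotonicity makes the convergence $H(yg)/H(g)\to y^\nu$ uniform on $[0,1]$. Define

$$f(\gamma)=\max\{y/\kappa-a:\ 0\le a\le y\le1,\ y^\nu-a^\nu\le\gamma\}.$$

For each $\eta>0$, we eventually have $\theta\le f(\gamma+\eta)$. If $\eta<\gamma$, we also eventually have $\theta\ge f(\gamma-\eta)$. The formulas below show that $f$ is continuous, with $f(0)=0$ and $f=1/\kappa$ on $[1,\infty)$. So $\theta\to f(\gamma)$.

If $\nu\ge1$, the constraint implies $y\le a+\gamma^{1/\nu}$. The maximum is then $\gamma^{1/\nu}/\kappa$, attained at $a=0$.

If $\nu<1$ and $0<\gamma\le1$, put $z=a^\nu$. Values $z>1-\gamma$ do worse than $z=1-\gamma$. So we maximize

$$(z+\gamma)^{1/\nu}/\kappa-z^{1/\nu}\qquad\text{over }0\le z\le1-\gamma.$$

The derivative has the sign of $1+\gamma/z-\omega$. The maximizer is therefore $z=\min\{\gamma/(\omega-1),\,1-\gamma\}$, with $\gamma/0=\infty$. Substitution gives part 2.

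For part 3, fix $\eta\in(0,1)$. If $H$ is slowly varying, then $(a,y)=(\eta,1)$ is eventually allowed. If $H$ is rapidly increasing, then $(a,y)=(0,1-\eta)$ is eventually allowed. Since $\theta\le1/\kappa$, the claim follows. ∎

*Proof of Corollary 5.3.* For a slowly varying function $L$, the convergence $L(cx)/L(x)\to1$ is uniform for $c$ in compact subsets of $(0,\infty)$ [BGT87, Theorem 1.2.1]. Applied to $xh(x)$, this gives

$$\frac{H(yg)-H(ag)}{g\,h(g)}\longrightarrow\log(y/a),$$

uniformly for $a$ and $y$ in such sets. If $\chi>0$, every pair $(a,1)$ with $e^{-\chi}<a<1$ is eventually allowed. Together with $\theta\ge0$, this gives the lower bound.

The upper bound is immediate if $\chi=\infty$. Otherwise fix $\eta>0$. Pairs with $y<\eta$ have value at most $\eta$. At high loads, every allowed pair with $y\ge\eta$ has $a\ge ye^{-\chi-\eta}$, and hence has value at most $(1/\kappa-e^{-\chi-\eta})^+$. Let $\eta\downarrow0$. ∎
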